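# Hidden monotonicity of smooth vector fields in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which smooth vector fields with a zero are monotone for some smooth Hadamard metric. The trajectories must be bounded, the field must be monotone for some Riemannian metric near its recurrent set, and the flow on that set must be a rotation of a closed star-shaped set. These conditions are also sufficient. If the recurrent set is a closed submanifold whose normal directions are contracted by the linearized flow, the criterion is purely dynamical and the metric can be taken of constant curvature $-1$. In particular, a smooth field on $\mathbb R^n$ with a normally hyperbolic zero set becomes monotone on hyperbolic space, after one dummy variable is added, exactly when its zero set is connected and all its trajectories converge. Smooth complete flat metrics do not suffice. The viscosity approximation method applies to all the fields so obtained.

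**Keywords:** Hadamard space, monotone vector field, hyperbolic space, viscosity approximation method, hidden convexity

**2020 MSC:** Primary 47H05, Secondary 53C21, 37C15, 47J25

## 1 Introduction

Many questions in optimization, game theory and dynamics take the form

$$\text{find } x\in M \text{ such that } V(x)=0, \tag{1.1}$$

where $V$ is a vector field on a manifold $M$. Proximal methods solve (1.1) when $V$ is monotone, and monotonicity depends on the metric.

Németh [16] studied monotone fields on Riemannian manifolds, and Li, López and Martín-Márquez [15] developed the proximal point algorithm for them on Hadamard manifolds. Khatibzadeh and Ranjbar [12] treated monotone operators $A$ on general Hadamard spaces. In that setting Heydari, Khadem and Ranjbar [11] proved the strong convergence of the viscosity method

$$x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)J^A_{\lambda_n}x_n, \tag{1.2}$$

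in which the contraction $f$ selects one zero among many.

A principal motive for this theory is that a change of metric can turn a nonconvex or nonmonotone problem into a convex or monotone one. Da Cruz Neto, Ferreira, Lucambio Pérez and Németh [6] gave examples, and one of them illustrates (1.2) in [11, Example 4.4]. The metric used there is the Euclidean one in new coordinates. This leaves two questions. Which vector fields are monotone for some Hadamard metric? Does curvature achieve more than a change of coordinates?

The closest results known to us are the following. A complete field with a globally asymptotically stable zero can be linearized by a change of variables that need not be smooth [10, 13, 14]; see [7] for attracting invariant manifolds. Converse theorems of contraction analysis [2, 9] construct Riemannian metrics, but do not control their curvature. For functions, the existence of a convexifying metric is discussed in [19]. Boumal, Criscitiello and Rebjock [4] proved that a smooth, globally Polyak–Łojasiewicz function on $\mathbb R^n$ is convex for a complete Riemannian metric, which can be taken flat when the set of minimizers is diffeomorphic to a Euclidean space. Sontag [18] weakened their hypothesis. These two results keep the function but change its gradient field.

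In this paper the field is kept fixed. It is smooth and has a zero, but it need not be a gradient or be complete, and its zeros need not be isolated. Theorem 3.1 answers the first question for smooth Hadamard metrics. Theorem 3.4 shows that, for nondegenerate fields, hyperbolic space does everything that any Hadamard manifold can do. For normally hyperbolic zero sets in $\mathbb R^n$, and with one dummy variable, Theorem 4.1 extends this comparison to arbitrary Hadamard distances. Euclidean space has no such property (Example 4.4). These are existence theorems, and we make no claim about the cost of computing the metrics.

Section 2 contains definitions and lemmas, and Section 3 the two main theorems. Section 4 applies them to manifolds of zeros, to minimization and to the method (1.2).

## 2 Preliminaries

Throughout, $M$ is a connected $n$-manifold and $V$ is a smooth ($C^\infty$) vector field on $M$ with zero set $Z\ne\emptyset$. Manifolds and submanifolds have no boundary. We write $\varphi_t$ for the flow of $\dot x=-V(x)$. Trajectories are forward trajectories, and a trajectory is *bounded* if it lies in a compact set. The field is *complete* if $\varphi_t$ exists for all real $t$.

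The *recurrent set* is

$$\Omega=\{x:\ \varphi_{t_j}x\to x\text{ for some }t_j\to\infty\}\supset Z.$$

By Birkhoff's recurrence theorem, every bounded trajectory accumulates at a point of $\Omega$.

A *Hadamard metric* is a smooth Riemannian metric making $M$ a Hadamard manifold. It is *hyperbolic* if it makes $M$ isometric to $\mathbb H^n$. A *Hadamard distance* is any complete CAT(0) distance inducing the topology of $M$.

The field $V$ is *monotone* for a Riemannian metric $g$ if the Lie derivative $L_Vg$ is positive semidefinite. The flow then does not increase lengths. For a Hadamard metric, with $\log=\exp^{-1}$, this is equivalent to the usual condition [16]

$$\langle V(x),\log_xy\rangle+\langle V(y),\log_yx\rangle\le0\qquad(x,y\in M). \tag{2.1}$$

In that case the distance to a zero does not increase along trajectories, so $\varphi_t$ exists and is nonexpansive for all $t\ge 0$.

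In a Hadamard space $X$ put

$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big[d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big].$$

The dual $X^*$ of [1] consists of the functionals $[t\,\overrightarrow{ab}]=t\langle\overrightarrow{ab},\cdot\rangle$. An operator $A:X\to2^{X^*}$ is monotone if $\langle x^*,\overrightarrow{xy}\rangle+\langle y^*,\overrightarrow{yx}\rangle\le0$ whenever $x^*\in Ax$ and $y^*\in Ay$. Its resolvent $J^A_\lambda x=\{z:[\lambda^{-1}\overrightarrow{zx}]\in Az\}$ then has at most one element [12]. The *range condition* says that it has one for all $x$ and all $\lambda>0$.

**Theorem 2.1.** [11, Theorem 3.1] Let $A$ be monotone, satisfy the range condition and have a zero. Let $f:X\to X$ be a contraction with coefficient less than $1/2$. Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf\lambda_n>0$. Then (1.2) converges to the point $p$ with $p=P_{A^{-1}(0)}f(p)$, where $P$ denotes the metric projection.

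The next four lemmas rest on classical arguments. We prove them in the forms needed.

**Lemma 2.2.** Suppose that $\varphi_t$ exists for all $t\ge0$ and is nonexpansive for a Hadamard distance. Then all trajectories are bounded, $Z$ and $\Omega$ are closed and convex, and each $\varphi_t$ is an isometry of $\Omega$ onto itself.

**Proof.** The set $Z$ is the common fixed point set of nonexpansive maps, so it is closed and convex. A closed ball $K$ about a zero is forward invariant, and it is compact by the Hopf–Rinow theorem.

Put $E=\bigcap_{t\ge0}\varphi_t(K)$, so that $\varphi_t(E)=E$. A nonexpansive surjection of a compact metric space is an isometry [5, Section 1.6]. Since the isometry group of $E$ is compact, $\varphi_{t_j}\to\mathrm{id}$ on $E$ for some $t_j\to\infty$. Recurrent points of $K$ lie in $E$, so $E=\Omega\cap K$.

Let $a,b\in E$ and $x\in[a,b]$. Any cluster point $x'$ of $\varphi_{t_j}x$ satisfies $d(x',a)\le d(x,a)$ and $d(x',b)\le d(x,b)$. Hence $x'=x$, and $x\in\Omega$. □

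Call an open set *absorbing* if it is forward invariant and every trajectory enters it. The following way of extending a conjugacy is used, for example, in [7, 14].

**Lemma 2.3.** Let $V,V'$ be fields on $M,M'$. Suppose that $\varphi_t$ exists for $t\ge 0$ and that $V'$ is complete. Let $h:U\to U'$ be a diffeomorphism of absorbing sets with $h_*V=V'$. Then $h$ extends to a diffeomorphism $H$ of $M$ onto a forward invariant open subset of $M'$, with $H_*V=V'$. The image contains every $x'$ for which $\varphi_{-t}h^{-1}\varphi'_tx'$ is defined for some $t\ge0$. In particular, $H$ is onto if $V$ is complete.

**Proof.** Put $H(x)=\varphi'_{-t}h\varphi_t(x)$ for any $t\ge0$ with $\varphi_tx\in U$. This does not depend on $t$. It is an injective local diffeomorphism on each of the increasing open sets $\varphi_t^{-1}(U)$, which cover $M$. The other assertions follow from the formula. □

**Lemma 2.4.** Let $V$ be monotone for a Riemannian metric $g$ on $M$. Let $u:M\to[0,\infty)$ be smooth and proper, with $Vu\ge0$. Suppose that the only critical point of $u$ is a nondegenerate minimum of value $0$. Then $V$ is monotone for a Hadamard metric $e^{2F(u)}g$.

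**Proof.** By Morse theory $M$ is contractible. Take $F'=e^\gamma$ with $\gamma,\gamma'\ge0$. Then

$$L_V(e^{2F(u)}g)=e^{2F(u)}\big(2F'(u)(Vu)\,g+L_Vg\big)\ge0.$$

By the formula for a conformal change [3, Theorem 1.159], the old and new curvatures $K,\tilde K$ of a plane $\Pi$ satisfy

$$\begin{aligned}e^{2F}\tilde K&=K-F'\operatorname{tr}_\Pi\operatorname{Hess}u-F''|du_{|\Pi}|^2-F'^2\big(|du|^2-|du_{|\Pi}|^2\big)\\&\le K-F'\big(\operatorname{tr}_\Pi\operatorname{Hess}u+\min\{\gamma',e^\gamma\}\,|du|^2\big).\end{aligned}$$

On a small sublevel set $\{u\le s_0\}$ the Hessian is positive definite, so $\tilde K<0$ there if $\gamma(0)$ is large. On each compact set $\{s_0\le u\le s\}$, the curvature and the Hessian are bounded and $|du|$ is bounded away from $0$. Hence $\tilde K<0$ everywhere if $\gamma$ and $\gamma'$ exceed suitable continuous functions.

We can also require $e^{F(u)}\ge|du|$. The proper function $u$ is then 1-Lipschitz for the new metric, which is therefore complete. □

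The next lemma is a case of the smoothness of asymptotic phase; compare [8].

**Lemma 2.5.** Let $D$ be $\mathbb R^k$ or an open ball about $0$, and let $B$ be skew-symmetric. Suppose that near $D\times\{0\}\subset\mathbb R^k\times\mathbb R^m$,

$$V(z,y)=\big(Bz+q(z,y),\,W(z,y)\big),\qquad q(z,0)=0,\quad W(z,0)=0, \tag{2.2}$$

and that $\langle\partial_yW(z,0)\eta,\eta\rangle>0$ for $\eta\ne0$. Then, for initial points in a neighbourhood of $D\times\{0\}$, the trajectory $(z(t),y(t))$ exists for $t\geq 0$ and $y(t)\to0$. The limit $R=\lim_{t\to\infty} e^{tB}z(t)$ exists and is a smooth function of the initial point. Moreover $R(z,0)=z$ and $dR(V)=BR$.

**Proof.** Take closed balls $D_1\subset\operatorname{int}D_2$ about $0$ in $D$. For some $c>0$ and small $\varepsilon$ we have $\langle\partial_yW\eta,\eta\rangle\ge2c|\eta|^2$ on $D_2\times\{|y|\le\varepsilon\}$. In this set $|y|'\le-2c|y|$ and $|z|'\le C|y|$. After decreasing $\varepsilon$, trajectories from $D_1\times\{|y|\le\varepsilon\}$ remain in it.

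We claim that all derivatives of $z(t)$ with respect to the initial point are bounded, and that those of $y(t)$ are $O(e^{-ct})$. Assume this for lower orders, and let $(\zeta,\eta)$ be a derivative of order $j\ge1$.

All pure $z$-derivatives of $q$ and $W$ are $O(|y|)$. Each inhomogeneous term of the variational equation contains such a factor or a lower derivative of $y(t)$. Since $B$ is skew-symmetric,

$$|\zeta|'\le C|\eta|+Ce^{-ct}(1+|\zeta|),\qquad|\eta|'\le-2c|\eta|+Ce^{-ct}(1+|\zeta|).$$

Thus $N=1+|\zeta|+C|\eta|/(2c)$ satisfies $N'\le C'e^{-ct}N$, so it is bounded. The second inequality then gives $\eta=O(e^{-ct})$, which proves the claim.

Consequently all derivatives of $q\circ\varphi_t$ are $O(e^{-ct})$, and $R=z-\int_0^\infty e^{tB}q\circ\varphi_t\,dt$ is smooth. Finally, $R\circ\varphi_t=e^{-tB}R$. □

**Lemma 2.6.** For every continuous function $C$ on $[7,\infty)$ there is a smooth convex $F$ on $[0,\infty)$ such that $F(s)=s$ for $s\le3$, $F'\le e^F$ everywhere, and $\min\{F,F''/F'\}\ge C$ on $[7,\infty)$.

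**Proof.** Choose a smooth $\gamma\ge0$ with $\gamma=0$ on $[0,3]$ and $\gamma\le1$ on $[3,4]$, and with $\gamma>0$ and $|(1/\gamma)'|\le1$ on $[4,\infty)$. Such a function can be made to exceed any given continuous function on $[6,\infty)$.

Put $\Gamma(s)=\int_0^s\gamma$ and $F(s)=\int_0^se^\Gamma$. We have $e^\Gamma\ge\gamma$ on $[0,4]$, and this persists because $(\Gamma-\log\gamma)'=\gamma\,(1+(1/\gamma)')\ge0$. Hence $F\ge\Gamma$, that is, $F'\le e^F$. Finally, $F''/F'=\gamma$ and $F(s)\ge\int_{s-1}^s\gamma$. □

## 3 Hidden monotonicity of vector fields

Our first theorem needs no nondegeneracy assumption. Apart from boundedness of trajectories, its conditions concern only the germ of $V$ along $\Omega$, and none involves curvature or completeness.

**Theorem 3.1.** A smooth vector field $V$ with a zero is monotone for some Hadamard metric on $M$ if and only if the following conditions hold.

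C1: Every trajectory is bounded.

C2: $V$ is monotone for some Riemannian metric on a neighbourhood of $\Omega$.

C3: $\Omega$ is closed, and there is a chart, defined on a neighbourhood of $\Omega$, in which $\Omega$ is a closed subset of $\mathbb R^n$ star-shaped about $0$ and $V(x)=Bx$ for $x\in\Omega$, with $B$ skew-symmetric.

**Proof.** *Necessity.* C2 is clear, and Lemma 2.2 gives C1. Let $p\in Z$, $L=DV(p)$ and $S=\log_p\Omega$. By Lemma 2.2, $S$ is closed and star-shaped, and $\varphi_t$ maps each segment $[p,a]$ with $a\in\Omega$ isometrically onto a segment. Hence

$$\varphi_t(\exp_pv)=\exp_p(e^{-tL}v),\qquad|e^{-tL}v|=|v|\qquad(v\in S).$$

So $\operatorname{span}S$ is $L$-invariant, and $\langle Lv,v\rangle=0$ on $S$. As $L+L^T\ge0$, the matrix $L+L^T$ vanishes on $\operatorname{span}S$. Take $B=L$ on this span and $B=0$ on its orthogonal complement. The chart $\log_p$ gives C3.

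*Sufficiency.* We construct the data required by Lemma 2.4.

**Step 1. Tubes around $\Omega$.** Let $p$ be the origin of the chart and put $w(x)=|x|^2$. The function $w$ is proper and flow invariant on $\Omega$. The closure $\mathbb T$ of $\{e^{-tB}:t\ge0\}$ is a compact group preserving $\Omega$. By C2 there is a metric $g$ on $M$, with distance $d$, such that $L_Vg\ge0$ on an open set $O\supset\Omega$ inside the chart.

Take $\delta=\sum_j\varepsilon_j\beta_j(w)$, where $(\beta_j)$ is a locally finite, compactly supported partition of unity on $[0,\infty)$ with $\beta_1=1$ near $0$. If the $\varepsilon_j>0$ are small enough, the following hold at each $a\in\Omega$:

- The ball $B(a,4\delta(a))$ is strongly convex and relatively compact in $O$. On it $d^2$ is smooth, and $\operatorname{Hess}d^2(x,\cdot)\ge g$ for each of its points $x$.
- $|\nabla\delta|\le\frac1{64}$, $\ \delta|\operatorname{Hess}\delta|\le\frac1{32}$ and $\delta^2|\operatorname{Hess}w|<\frac12$.

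The flow does not increase lengths in $O$, and $\delta$ is invariant on $\Omega$. So the images of a geodesic from $a$ of length less than $4\delta(a)$ stay in $O$, and

$$d(\varphi_tx,\varphi_ta)\le d(x,a)\qquad\text{if }a\in\Omega,\ d(x,a)<4\delta(a),\ t\ge0. \tag{3.1}$$

By (3.1) and Birkhoff's theorem, the tube $U=\bigcup_{a\in\Omega}B(a,\delta(a))$ is absorbing. Smaller $\varepsilon_j$ give absorbing tubes inside any neighbourhood of $\Omega$.

If $a,b\in\Omega$ and $d(a,b)<4\delta(a)$, then $[a,b]\subset\Omega$. To see this, choose $t_j\to\infty$ with $e^{-t_jB}\to I$ and argue as at the end of Lemma 2.2.

**Step 2. An envelope of Moreau type.** Let $\rho(s)=s/(1-s)$ for $0\le s<1$ and $\rho(s)=\infty$ for $s\ge1$. For $x\in U$ and $a\in\Omega$ put

$$c(x,a)=w(a)+\rho\Big(\frac{d^2(x,a)}{\delta^2(a)}\Big),\qquad u_0(x)=\min_{a\in\Omega}c(x,a).$$

Since $w$ is proper on $\Omega$, the minimum is attained, and $u_0$ is continuous with compact sublevel sets. It vanishes only at $p$.

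We show that the minimizer is unique. Suppose that $c(x,a)$ and $c(x,b)$ are finite, with $\delta(b)\le\delta(a)$. Then $d(a,b)<2\delta(a)$, so $[a,b]\subset\Omega$. Along this geodesic $\delta\ge\delta(a)/2$ and $d(x,\cdot)<\delta(a)\le2\delta$. In arc length, $\sigma=d^2(x,\cdot)/\delta^2$ therefore satisfies

$$\sigma''\ge\delta^{-2}\big(1-16|\delta'|-8\delta|\delta''|\big)\ge\tfrac12\delta^{-2}.$$

As $\rho'\ge1$ and $\rho''\ge0$, the function $c(x,\cdot)$ is finite and strictly convex on $[a,b]$. So the minimizer $a(x)$ is unique, and hence continuous in $x$. The same bounds show that, for $x\in B(a,\delta(a))$, all $b$ with $c(x,b)<\infty$ lie in the relatively compact ball $B(a,3\delta(a))$.

Define the continuous field $G(x)=(\nabla_xc)(x,a(x))$. It is a positive multiple of $-\log_xa(x)$, so it vanishes only if $a(x)=x$. This forces $x=p$. Otherwise, moving $a$ from $x$ to $(1-s)x\in\Omega$ would lower $w$ to first order in $s$, at a penalty of $O(s^2)$.

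We also need

$$\langle G(x),\nabla d^2(p,\cdot)(x)\rangle>0\qquad\text{for }0<d(p,x)<r_0, \tag{3.2}$$

with some $r_0<\delta(p)$. This is clear if $a=a(x)$ equals $p$. Otherwise $a$ is near $p$, where $\delta$ is constant and $dw_a(\log_ap)=-2|a|^2+O(|a|^3)<0$. Minimality of $a$ along $[a,p]$ then gives $\langle\log_ax,\log_ap\rangle<0$. Thus $d^2(p,\cdot)$ has positive derivative at the start of the geodesic from $a$ to $x$. By convexity it has positive derivative at the end, which is (3.2).

**Step 3. Smoothing.** Ordinary mollification need not preserve decrease along the flow, so we use Laplace's method. Average a probability measure of full support on $\Omega$ over $\mathbb T$, and call the result $\mu$. Put

$$u_\varepsilon(x)=-\varepsilon\log\int_\Omega e^{-c(x,a)/\varepsilon}\,d\mu(a)\ \ge\ u_0(x).$$

The integrand is smooth in $x$, and its support in $a$ is locally uniformly compact. So $u_\varepsilon$ is smooth on $U$. By (3.1), $c(\varphi_tx,\varphi_ta)\le c(x,a)$. The invariance of $\mu$ gives $u_\varepsilon\circ\varphi_t\le u_\varepsilon$, that is, $Vu_\varepsilon\ge0$.

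We claim that, as $\varepsilon\to0$,

$$u_\varepsilon\to u_0,\qquad\nabla u_\varepsilon\to G\qquad\text{locally uniformly on }U. \tag{3.3}$$

Let $x$ range over a compact set and fix $\eta>0$. The set $\{a:c(x,a)<u_0(x)+\eta\}$ has measure bounded below, which gives the first limit. Next, $\nabla u_\varepsilon$ is the mean of $\nabla_xc$ for the probability measure proportional to $e^{-c/\varepsilon}\mu$. Since $|\nabla_xc|\le C(1+c)^2$, the contribution of $\{c\ge u_0+2\eta\}$ tends to zero. The remaining set shrinks uniformly to $a(x)$ as $\eta\to0$. This proves (3.3).

Choose $\ell>0$ with $\{u_0\le\ell\}\subset B(p,r_0)$. For each $j\ge1$, use (3.3) to choose a function $v_j$ among the $u_\varepsilon$ such that

$$v_j\le u_0+\ell/4\ \text{ on }\{u_0\le(j+2)\ell\},\qquad\langle\nabla v_j,G\rangle>0\ \text{ on }\{\ell/4\le u_0\le(j+2)\ell\}.$$

Let $\theta_j$ be smooth, equal to $0$ below $(j-\frac12)\ell$ and to $1$ above $(j+2)\ell$, with positive derivative in between. Let $\theta_0$ be smooth, with $\theta_0(s)=s$ near $0$, $\theta_0'>0$ on $[0,r_0^2)$ and $\theta_0'=0$ afterwards. Put

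$$v=\theta_0\big(d^2(p,\cdot)\big)+\sum_{j\ge1}\theta_j(v_j).$$

The $j$th term vanishes where $u_0\le(j-\frac34)\ell$ and equals $1$ where $u_0\ge(j+2)\ell$. Hence $v$ is smooth and proper on $U$, and it equals $d^2(p,\cdot)$ near $p$. Also $Vv\ge0$.

Every term has nonnegative derivative along $G$. That derivative is positive for the first term where $0<u_0\le\ell$, and for the $j$th term where $j\ell\le u_0\le(j+1)\ell$. So $p$ is the only critical point of $v$.

**Step 4. From $U$ to $M$.** Take an absorbing tube $U'$ with $\overline{U'}\subset U$. Choose positive smooth functions $b_1$ on $M$ and $b_2$ on $U$ that agree on $U'$. By a partition of unity, we can take them so small that $b_1V$ and $b_2V$ are bounded for some complete metrics on $M$ and on $U$, respectively.

Both fields are complete, and $U'$ is absorbing for both. Lemma 2.3 extends the identity of $U'$ to a diffeomorphism $H:M\to U$ with $H_*(b_1V)=b_2V$. Then $u=v\circ H$ has the properties required in Lemma 2.4.

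Finally, choose a smooth $\kappa\ge0$ that vanishes on $U'$ and satisfies $L_Vg+\kappa g\ge0$ on $M$. The function $\psi=\int_0^\infty\kappa\circ\varphi_t\,dt$ is locally an integral over a bounded interval. It is therefore smooth, and $V\psi=\kappa$. Thus $L_V(e^\psi g)\ge0$ on $M$, and Lemma 2.4 completes the proof. □

**Remark 3.2.** If all trajectories converge to one zero, then C1 and C3 hold, and the question is decided in an arbitrarily small neighbourhood of that zero.

Condition C2 cannot be omitted. For $V=(x^3-y,\,x^3)$ on $\mathbb R^2$, LaSalle's principle applied to $x^4/4+y^2/2$ shows that all trajectories tend to $0$. But $DV(0)$ is nonzero and nilpotent, so $d\varphi_t(0)$ is unbounded and C2 fails.

**Definition 3.3.** A field with bounded trajectories is *nondegenerate* if $\Omega$ is a closed submanifold and, for each $a\in\Omega$, the maps induced by $d\varphi_t(a)$ on the normal bundle $TM/T\Omega$ tend to $0$ in norm as $t\to\infty$.

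Here "closed" means closed as a subset. The set $\Omega$ may be noncompact, and no uniform rate is assumed.

**Theorem 3.4.** Let $V$ be a smooth nondegenerate field with a zero and with bounded trajectories. The following are equivalent.

(i) $V$ is monotone for some Hadamard metric.

(ii) Some diffeomorphism $\Omega\to\mathbb R^k$ takes $V|_\Omega$ to a linear field $Bz$ with $B$ skew-symmetric.

(iii) $V$ is monotone for some hyperbolic metric.

**Proof.** Clearly (iii) implies (i). Assume (i) and use the chart of C3. Being star-shaped, the submanifold $\Omega$ lies in its tangent space at $0$. It is open and closed in that space, which gives (ii).

Now assume (ii) and put $m=n-k$. If $m=0$, then $V$ is a Killing field of $\mathbb H^n$ written in normal coordinates. So let $m\ge1$. A function of $z\in\mathbb R^k$ is called *radial* if it depends only on $|z|$.

**Step 1. A normal form.** The normal bundle of $\Omega$ is trivial, so $V$ has the form (2.2) near $\Omega=\mathbb R^k\times\{0\}$. Let $Y(t,z)$ be the linearized flow on the normal spaces.

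Closed balls about $0$ in $\mathbb R^k$ are compact and invariant. Each is covered by finitely many open sets, on each of which $\|Y(t,\cdot)\|<\frac12$ for some $t\ge1$. Composing these maps shows that $Y(t,\cdot)\to0$ uniformly on the ball.

Take a locally finite radial partition of unity $(\beta_j)$ with compact supports, and times $T_j$ with $\|Y(T_j,\cdot)\|<1$ on $\operatorname{supp}\beta_j$. The positive quadratic form

$$\sum_j\beta_j(z)\int_0^{T_j}|Y(t,z)\eta|^2dt$$

has derivative $\sum_j\beta_j(z)\big(|Y(T_j,z)\eta|^2-|\eta|^2\big)<0$ along the linearized flow. After a linear change of $y$, depending smoothly on $z$, this form is $|\eta|^2$. Then Lemma 2.5 applies.

The map $(R,y)$ is the identity on $\Omega$ and has invertible differential there. It is therefore a chart near $\Omega$. In this chart, on a tube $\{|y|<\delta(z)\}$,

$$V=(Bz,\,W(z,y)),\quad W(z,0)=0,\quad\langle\partial_yW\eta,\eta\rangle\ge c(z)|\eta|^2,\quad\|\partial_yW\|\le C(z). \tag{3.4}$$

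Here $\delta,c,C$ are continuous and radial, with $0<c\le1\le C$.

Multiplying $y$ by a positive smooth radial function preserves (3.4) with the same $c$ and $C$. Thus we may make $\delta$ as large as we wish without changing $c$ and $C$.

**Step 2. A monotone model.** Write $y=r\theta$ with $|\theta|=1$. Let $g_Y=dr^2+\sinh^2r\,d\theta^2$ be the hyperbolic metric on $\mathbb R^m$. Choose a smooth $\chi(z,y)\in[0,1]$ and radial functions $0<\sigma_0<\sigma<1$ such that

$$\chi=1\text{ for }r\le\sigma_0(z),\qquad\chi=0\text{ for }r\ge\sigma(z),\qquad r|\nabla_y\chi|\le\frac{c}{4C}.$$

This is possible for arbitrarily small continuous $\sigma$: take cutoffs varying slowly in $\log r$, and combine them by a partition of unity in $z$.

Put $\hat W=\chi W+(1-\chi)y$. Then

$$\langle\hat W,y\rangle\ge cr^2,\qquad\langle\partial_y\hat W\eta,\eta\rangle\ge\tfrac c2|\eta|^2,\qquad\|\partial_y\hat W\|\le2C.$$

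The coefficients of $g_Y$ are Euclidean up to $O(r^2)$, with derivatives $O(r)$. Also $\frac12L_{r\partial_r}g_Y\ge g_Y$. So if $\sigma$ is small enough in terms of $c$ and $C$, then

$$\tfrac12L_{\hat W(z,\cdot)}g_Y\ge\tfrac c4\,g_Y\quad\text{on }\mathbb R^m.$$

The choices of $\sigma,\chi,\sigma_0$ depend only on $c$ and $C$. We may therefore fix the scaling in Step 1 so that

$$\delta>\max\{1,\sigma_0e^{CT}\},\qquad\text{where }T(z)=\frac1{c(z)}\log\frac{9+|z|^2}{\sigma_0(z)}. \tag{3.5}$$

Since $\hat W(z,0)=0$ and $\hat W=y$ for $r\ge1$, there is a continuous $C_1$ with $|\partial_z\hat W\zeta|_{g_Y}\le C_1(z)\,r|\zeta|$. Pulling back the metric of $\mathbb H^k$ by a rapidly expanding radial diffeomorphism gives a rotation invariant hyperbolic metric $g_0$ on $\mathbb R^k$ with $|\zeta|_{g_0}\ge(C_1/c)|\zeta|$. Now

$$g=\cosh^2r\,g_0+g_Y$$

is the metric of $\mathbb H^n$ in Fermi coordinates about $\mathbb H^k$. The field $Bz$ is Killing for $g$. Hence $V_1=(Bz,\hat W)$ satisfies, on a tangent vector $(\zeta,\eta)$,

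$$\begin{aligned}\tfrac12L_{V_1}g&=\frac{\sinh r\cosh r}{r}\langle\hat W,y\rangle|\zeta|^2_{g_0}+\tfrac12(L_{\hat W(z,\cdot)}g_Y)(\eta,\eta)+g_Y(\partial_z\hat W\zeta,\eta)\\&\ge c\big(r|\zeta|_{g_0}-\tfrac12|\eta|_{g_Y}\big)^2\ge0.\end{aligned}$$

If $V$ were complete, Lemma 2.3 would now finish the proof. The remaining steps deal with orbits that escape in finite negative time.

**Step 3. Removing the rotation far from $\Omega$.** Write $\nu=(z,\theta)$ and $h=g_0+d\theta^2$. For any function $a(\nu,r)$,

$$\tfrac12L_{a\partial_r}g=dr\,da+a\sinh r\cosh r\;h. \tag{3.6}$$

Let $\omega(z)=\cosh d_{g_0}(0,z)$, so that $|d\omega|_{g_0}\le\omega$ and $|Bz|_{g_0}\le\|B\|\omega$. Let $\alpha(r)$ be smooth and convex, zero on $[0,1]$, positive afterwards and affine for large $r$. Then $\alpha'\ge\alpha/r$. Since $\sinh r\cosh r\ge r$, formula (3.6) gives

$$\tfrac12L_{\alpha\omega\partial_r}g\ge\tfrac12\alpha\omega\,(r^{-1}dr^2+r\,h).$$

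Let $\beta(r)$ be smooth, zero for $r\le2$ and one for $r\ge3$. The form

$$\tfrac12L_{\beta Bz}g=\beta'\cosh^2r\;dr\,g_0(Bz,\cdot)$$

is supported in $2\le r\le3$. There it is bounded by a constant times $\omega\,(dr^2+h)$. Therefore, for a large constant $\Lambda$, the field

$$\hat V=V_1+\Lambda\alpha\omega\,\partial_r-\beta Bz$$

is monotone for $g$. It preserves $|z|$ and satisfies $\hat Vr\ge cr$. It is complete because $\hat Vr$ grows at most linearly in $r$ for fixed $|z|$. For $r\ge3$,

$$\hat V=a\,\partial_r,\qquad a=r+\Lambda\alpha\omega,\qquad\partial_r\log a\ge1/r,\qquad|d_\nu\log a|_h\le1. \tag{3.7}$$

The fields $V$ and $\hat V$ agree on $\{r<\sigma_0(z)\}$, which is absorbing for both. Lemma 2.3 identifies $(M,V)$ with $(M',\hat V)$ for a forward invariant open set $M'\subset\mathbb R^k\times\mathbb R^m$.

Moreover, $M'\supset\{r\le8+|z|^2\}$. Indeed, the flow of $\hat V$ takes such a point into $\{r<\sigma_0\}$ in time $T(z)$. By (3.4) and (3.5), the flow of $V$ can then be run backwards for the same time.

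**Step 4. Making the metric complete.** By (3.7) and forward invariance, $M'$ meets each ray $\{\nu\}\times[3,\infty)$ in an interval $[3,\tau(\nu))$. Let $Q\ge0$ be a smooth proper function on $M'$. Choose a smooth $E\ge0$ on $M'$ with $E=0$ for $r\le7+|z|^2$ and $E\ge|\partial_rQ|$ for $r\ge8+|z|^2$. Put

$$s=r+\int_3^rE(\nu,r')\,dr'.$$

Then $\partial_rs\ge1$, and $s\to\infty$ as $r\to\tau(\nu)$. So $(\nu,r)\mapsto(\nu,s)$ is a diffeomorphism of $M'$ onto $\mathbb R^k\times\mathbb R^m$. It is the identity for $r\le7+|z|^2$.

In the new coordinates $V=b(\nu,s)\partial_s$ for $s\ge3$, with $b>0$ and with $b=a$ for $s\le7+|z|^2$. The sets $\{7+|z|^2\le s\le s_1\}$ are compact. Together with (3.7), this gives a continuous $C_2\ge1$ such that

$$\partial_s\log b\ge-C_2(s),\qquad|d_\nu\log b|_h\le C_2(s)\qquad(s\ge7).$$

By Lemma 2.6, choose $F$ with $F''/F'\ge C_2+1$ and $e^F\ge5C_2^2$ on $[7,\infty)$. The metric

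$$\tilde g=F'(s)^2ds^2+\cosh^2F(s)\,g_0+\sinh^2F(s)\,d\theta^2$$

is the pullback of $g$ by a diffeomorphism of $\mathbb R^k\times\mathbb R^m$, so it is hyperbolic. For $s\le3$ it equals $g$, and $V$ is monotone there. For $s\ge3$,

$$\frac{L_V\tilde g}{2bF'^2}=\Big(\frac{F''}{F'}+\partial_s\log b\Big)ds^2+ds\;d_\nu\log b+\frac{\sinh F\cosh F}{F'}\,h.$$

Since $F'\le e^F$ and $F\ge3$, the last coefficient is at least $e^F/5>4$.

Evaluate this form on a vector with $|ds|=\xi_1$ and $h$-norm $\xi_2$. For $3\le s\le7$ the value is at least $\xi_1^2/7-\xi_1\xi_2+4\xi_2^2$, by (3.7). For $s\ge7$ it is at least $\xi_1^2-C_2\xi_1\xi_2+C_2^2\xi_2^2$. Both expressions are nonnegative, which proves (iii). □

## 4 Applications

Call $Z$ *normally hyperbolic* if it is a submanifold near each of its points $z$, and $DV(z)$ has $n-\dim_zZ$ eigenvalues off the imaginary axis, counted with multiplicity. For gradient fields this is the Morse–Bott condition. We write $V\oplus0$ for the field $(V(x),0)$ on $\mathbb R^n\times\mathbb R^q$.

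We use the following classical theorem, due to McMillan, Stallings and others (see [4, Theorem 1.3]): if $N$ is a contractible smooth $k$-manifold, then $N\times\mathbb R$ is diffeomorphic to $\mathbb R^{k+1}$.

**Theorem 4.1.** Let $V$ be a smooth field on $\mathbb R^n$ with a nonempty normally hyperbolic zero set $Z$. The following are equivalent.

(i) $Z$ is connected, and every trajectory exists for all $t\ge0$ and converges.

(ii) $V\oplus0$ is monotone for a hyperbolic metric on $\mathbb R^{n+1}$.

(iii) For some $q\ge0$, the flow of $V\oplus0$ on $\mathbb R^{n+q}$ exists for $t\ge0$ and is nonexpansive for some Hadamard distance.

Under these conditions, $V$ itself is monotone for a Hadamard metric if and only if $Z$ is diffeomorphic to a Euclidean space. The metric can then be taken hyperbolic. This is always the case if $\dim Z\le2$.

**Proof.** Assume (i). Then $\Omega=Z$, and the number of eigenvalues of $DV(z)$ with negative real part is constant on $Z$.

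Suppose that this number is positive. By the centre-stable manifold theorem [17, Theorem III.7], each zero has a neighbourhood such that the points whose trajectories remain in it lie in a $C^1$ submanifold of positive codimension. Countably many of these neighbourhoods cover $Z$. The preimages of the corresponding submanifolds under $\varphi_j$, $j\in\mathbb N$, are null sets covering $\mathbb R^n$, which is impossible. Hence $V$ is nondegenerate.

Near each zero, Lemma 2.5 applies with $B=0$ after a linear change of the normal coordinates. So $R=\lim\varphi_t$ is smooth near $Z$. Since $R=R\circ\varphi_t$, it is smooth everywhere. Thus $Z$ is a retract of $\mathbb R^n$ and is contractible. It follows that $Z\times\mathbb R$ is diffeomorphic to a Euclidean space, and Theorem 3.4 gives (ii).

Clearly (ii) implies (iii). Assume (iii). By Lemma 2.2, the trajectories are bounded and $Z$ and $\Omega$ are connected. Each zero is Lyapunov stable, so $DV$ has no eigenvalue with negative real part there. By Lemma 2.5, trajectories starting near $Z$ converge. Hence $Z$ is open and closed in $\Omega$, and $\Omega=Z$. Every trajectory therefore accumulates at a stable zero, and so converges to it.

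The last assertions follow from Theorem 3.4 and the classification of contractible manifolds of dimension at most two. □

**Corollary 4.2.** Let $\Phi:\mathbb R^n\to\mathbb R$ be smooth and bounded below, with $|\nabla\Phi|^2\ge2\mu(\Phi-\inf\Phi)$ for some $\mu>0$. Then the Euclidean gradient field $\nabla\Phi\oplus0$ is monotone for a hyperbolic metric on $\mathbb R^{n+1}$. If $\operatorname{Argmin}\Phi$ is diffeomorphic to a Euclidean space, the same holds for $\nabla\Phi$ on $\mathbb R^n$.

**Proof.** By [4, Theorem 1.2], the critical set is a nonempty connected submanifold, and $\Phi-\inf\Phi$ is the squared norm of a submersion. So the critical set is normally hyperbolic. Along a nonconstant trajectory,

$$-\tfrac d{dt}\sqrt{\Phi-\inf\Phi}\ge\sqrt{\mu/2}\,|\dot x|.$$

Hence every trajectory has finite length and converges. Apply Theorem 4.1. □

Flat metrics are far more restrictive.

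**Proposition 4.3.** Suppose that $V$ is monotone for a flat Hadamard metric and that $Z$ is a submanifold. Then $V(z,y)=(0,W(y))$ in suitable global coordinates, with $Z=\{y=0\}$. In particular, the eigenvalues of $DV$ are constant along $Z$.

**Proof.** In Euclidean coordinates for the metric, $Z$ is a closed convex submanifold. It is therefore an affine subspace, which we take to be $\{y=0\}$.

We have $\langle V(z,y),(z-z',y)\rangle\ge0$ for all $z'$, so the first component of $V$ vanishes. The positive semidefinite matrix $DV+DV^T$ then has a zero $zz$-block. Its off-diagonal block $\partial_zW$ must vanish as well. □

**Example 4.4.** Consider the valley term of the function in [11, Example 4.4],

$$\Phi(x_1,x_2)=100\big((x_2+1)-(x_1+1)^2\big)^2,$$

and let $V=\nabla\Phi$. We have $|\nabla\Phi|^2\ge400\,\Phi$, and $Z$ is a parabola. By Corollary 4.2, $V$ is monotone for a hyperbolic metric on $\mathbb R^2$.

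The nonzero eigenvalue of $DV$ on $Z$ is $200(1+4(x_1+1)^2)$, which is not constant. By Proposition 4.3, $V$ is monotone for no smooth complete flat metric, however many dummy variables are added.

**Example 4.5.** Let $N$ be the Whitehead manifold, and let $V=y\,\partial_y$ on $N\times\mathbb R\cong\mathbb R^4$. This field is monotone for a complete product metric and satisfies Theorem 4.1(i). Since $N$ is not diffeomorphic to $\mathbb R^3$, it is monotone for no smooth Hadamard metric. So the dummy variable in Theorem 4.1 cannot be omitted, and neither can C3 in Theorem 3.1.

Finally, we check that the fields obtained above fall within Theorem 2.1. The existence of their resolvents is known [15]; we include the short argument.

**Theorem 4.6.** Let $V$ be a smooth field with a zero that satisfies C1–C3, and give $M$ a Hadamard metric for which $V$ is monotone. For each $\lambda>0$, the map $z\mapsto\exp_z(\lambda V(z))$ has an inverse $J_\lambda:M\to M$. If $f$, $(\alpha_n)$ and $(\lambda_n)$ are as in Theorem 2.1, then from every starting point the sequence

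$$x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)J_{\lambda_n}x_n$$

converges to the zero $p$ of $V$ with $p=P_Zf(p)$.

**Proof.** The function $t\mapsto d(\exp_ztV(z),\exp_{z'}tV(z'))$ is convex, and by (2.1) its derivative at $0$ is nonnegative. So $z\mapsto\exp_z(\lambda V(z))$ does not decrease distances. It is therefore injective with closed image. By invariance of domain the image is also open, so it is $M$.

Define

$$Az=\big\{[\lambda^{-1}\overrightarrow{zx}]:\ \lambda>0,\ x=\exp_z(\lambda V(z))\big\}.$$

Triangle comparison gives $\langle\overrightarrow{zx},\overrightarrow{zz'}\rangle\le\langle\log_zx,\log_zz'\rangle$. Hence $\langle z^*,\overrightarrow{zz'}\rangle\le\langle V(z),\log_zz'\rangle$ for every $z^*\in Az$, and $A$ is monotone by (2.1). It satisfies the range condition with $J^A_\lambda=J_\lambda$, and $A^{-1}(0)=Z$. Theorem 2.1 gives the result. □
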